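# A CRITICAL HÖLDER EXPONENT ONE THIRD FOR THE KIEFER–WOLFOWITZ PROCESS ON THE LINE

Claude

*Autonomous unpublished manuscript*

**1. Introduction and Summary.** Let $M$ be an unknown function on the line whose value at any chosen point can be observed with a random error. The method of Kiefer and Wolfowitz [1] seeks a maximum of $M$ through the recursion

$$x_{n+1}=x_n+(a_n/c_n)(y_{2n}-y_{2n-1}),\tag{1.1}$$

where $x_1$ is a given number and $y_{2n}$, $y_{2n-1}$ are observations at $x_n+c_n$, $x_n-c_n$.

Blum [2] proved convergence with probability one for unimodal $M$ with bounded local oscillation and slopes bounded below away from the maximum. His argument requires no continuity, and it shows that a limit exists before identifying it. The existence of the limit, however, rests on unimodality. We ask how much smoothness is needed for a limit to exist when nothing is assumed about the shape of $M$.

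Smooth functions with several extrema are treated by Nevel'son and Has'minskii [3] and, for gradient search, by Tadić [4]. Rásonyi and Tikosi [5] allow discontinuous observations of a differentiable mean. For rough functions, Gupal and Norkin [6], Andrieu, Chopin, Fincato and Gerber [7], and Miasojedow and Zakrzewski [8] study related smoothing methods. In that generality their conclusions concern smoothed gradients and cluster points, and do not give a limit of the iterates.

We assume independent, identically distributed additive errors whose density has bounded variation with an exponential weight. On $a_n$ and $c_n$ we impose Blum's conditions and a monotonicity condition, which is automatic for powers of $n$. We show that $x_n$ has a limit, possibly infinite, with probability one whenever $M$ has bounded local oscillation and is locally Hölder of order $1/3$. For every such error law, the normal included, no weaker modulus of continuity suffices for all admissible $a_n$, $c_n$. Finally, if the two observations have different error laws of this type, order $1/2$ suffices, and for a class of such pairs it cannot be lowered.

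The exponent can be explained as follows. If $M$ is Hölder of order $\gamma$, then $M(x+c)-M(x-c)$ may have size $c^\gamma$, although its integral over a fixed interval is $O(c)$. Its oscillations produce a systematic drift, as in the ratchets of statistical physics [9]. The quadratic part of this drift vanishes because the difference of two like errors is symmetric. The cubic part, of size $c^{3\gamma}$, competes with $c$. A similar count underlies Onsager's exponent in fluid mechanics [10]. The proofs use Blum's crossing argument, a discrete substitute for the scale function of a diffusion, and perturbed test functions [11].

**2. Existence of the limit.** We consider the following conditions.

A. $y_{2n}=M(x_n+c_n)+e_{2n}$ and $y_{2n-1}=M(x_n-c_n)+e_{2n-1}$. The $e_i$ are independent with mean zero and a common density $p$ of bounded variation, and $\int e^{\lambda|t|}\,|dp(t)|<\infty$ for some $\lambda>0$.

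B. $\sup\{|M(x)-M(x')|:|x-x'|\le1\}<\infty$.

C. $M$ is Hölder of order $1/3$ on every bounded interval.

D. $a_n,c_n>0$, $c_n\to0$, $\sum a_n=\infty$, $\sum(a_n/c_n)^2<\infty$, and both $c_n$ and $a_n/c_n^2$ are nonincreasing.

Condition A admits normal, uniform, Laplace and centered exponential errors. Condition B is equivalent to condition F of [2]. Put

$$h_n=a_n/c_n,\qquad T_n=a_n/c_n^2,\qquad \xi_n=e_{2n}-e_{2n-1}.$$

Then $h_n=c_nT_n$ is nonincreasing, and $T_n\to0$ because $\sum a_nT_n<\infty$. We split each step in two:

$$X_n=x_n+h_n[M(x_n+c_n)-M(x_n-c_n)],\qquad x_{n+1}=X_n+h_n\xi_n.\tag{2.1}$$

The series $\sum h_n\xi_n$ converges with probability one. Under B it follows that $X_n-x_n\to0$ and $X_{n+1}-X_n\to0$ with probability one. Let $\mathcal F_n$ be generated by $\xi_1,\dots,\xi_{n-1}$.

Write $\xi$ for a copy of $\xi_n$, $\bar p$ for its density, $\varphi$ for its characteristic function, and $s=2/E\xi^2$. The density $\bar p$ is the convolution of $p$ with its reflection, so $\varphi\ge0$. One derivative can be placed on each factor of the convolution. Hence $\bar p$ is absolutely continuous, $\bar p''$ is a signed measure, and $\bar p$, $|\bar p'|$, $|\bar p''|$ all have exponential moments.

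LEMMA 1. *There are $\lambda_1>0$ and a symmetric signed measure $\Lambda$ of total mass one, with $\int e^{2\lambda_1|t|}|\Lambda|(dt)<\infty$, such that $\Lambda f(z)=\int f(z+t)\Lambda(dt)$ satisfies*

$$E\,\Lambda f(z+\xi)-\Lambda f(z)=s^{-1}Ef''(z+\xi)\tag{2.2}$$

*whenever $f\in C^2$ and $f,f',f''$ are $O(e^{\lambda_1|z|})$.*

PROOF. The function $k^2\varphi(k)$ is the Fourier transform of $-\bar p''$, so it is bounded and analytic in a strip about the real axis. The only real zero of $1-\varphi$ is a double zero at the origin. In a narrower strip, therefore, $k^2\varphi^2/(1-\varphi)$ is analytic and $O((1+|k|)^{-2})$. Shifting the path of integration shows that it is the transform of an exponentially decaying function. Thus

$$\frac{k^2\varphi}{s(1-\varphi)}=\frac1s\Big[k^2\varphi+\frac{k^2\varphi^2}{1-\varphi}\Big]$$

is the transform of a measure $\Lambda$ with an exponential moment. It is real and even on the real axis and equals one at the origin. Comparing transforms gives $\bar p*\Lambda-\Lambda=\bar p''/s$, and two integrations by parts give (2.2).

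The next lemma supplies the scale function. Its point is that an arbitrary continuous drift of size $\epsilon$ requires a linear correction of size only $\epsilon^3$.

LEMMA 2. *There are positive constants $\epsilon_0,C_0,C_1$, depending only on the law of $\xi$, with the following property. Let $b$ be continuous with $|b|\le\epsilon\le\epsilon_0$, let $\beta'=b$, and put*

$$J(z)=\int_{t>0}\Lambda(dt)\iint_{r,r'>0,\ r+r'<t}b(z-r)\,b(z+r')\,dr\,dr',$$

$$\chi(z)=-s\beta(z)+s^2J(z)-C_0\epsilon^3z.$$

*Let $g$ be a primitive of $\Lambda e^{\chi}$. Then*

$$|\chi'|\le C_1\epsilon,\qquad \tfrac12\le g'e^{-\chi}\le\tfrac32,\qquad |g''|\le C_1\epsilon g'.\tag{2.3}$$

*If also $\tilde b$ is continuous, $|\tilde b|\le\epsilon$, and $|\int_z^{z+t}(\tilde b-b)|\le\eta(1+|t|)$ for all $z,t$, then*

$$Eg\big(z+\xi+\tilde b(z+\xi)\big)\le g(z)+C_1\eta\,g'(z).\tag{2.4}$$

PROOF. We shall take $\epsilon_0$ small, with $C_0\epsilon_0\le1$. The $O$ terms below are then uniform in $z$ and independent of $C_0$.

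Put $\alpha=\Lambda\beta-\beta$, so that $\alpha=O(\epsilon)$. The double integral in $J$ equals $\int_0^t\int_{z-r}^z b(y)b(y+r)\,dy\,dr$. Its derivative in $z$ is

$$b(z)[\beta(z+t)+\beta(z-t)-2\beta(z)].$$

Since $\Lambda$ is symmetric, $J'=b\alpha$. Consequently

$$\chi'=-sb(1-s\alpha)-C_0\epsilon^3=-sb+O(\epsilon^2).$$

Expanding $e^{\chi(z+t)-\chi(z)}$ and integrating against $\Lambda$, we obtain

$$g'=e^\chi[1-s\alpha+O(\epsilon^2)],\qquad g''=\Lambda(\chi'e^\chi)=O(\epsilon)e^\chi.$$

This proves (2.3).

Let $f$ be the primitive of $e^\chi$ for which $\Lambda f=g$. By Taylor's formula, with $b,\tilde b,\alpha,\chi,g'$ evaluated at $z$,

$$\begin{aligned}g(z+\tilde b)-g(z)+f''(z)/s&=(\tilde b-b)g'+e^\chi[b(1-s\alpha)+\chi'/s+O(\epsilon^3)]\\&=(\tilde b-b)g'+e^\chi[O(\epsilon^3)-C_0\epsilon^3/s].\end{aligned}\tag{2.5}$$

Choose $C_0$ so large that the last bracket is negative. Replace $z$ by $z+\xi$, take expectations, and use (2.2). This gives

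$$Eg\big(z+\xi+\tilde b(z+\xi)\big)-g(z)\le\int(\tilde b-b)(z+t)\,g'(z+t)\,\bar p(t)\,dt.$$

After integration by parts, the right side is at most

$$\eta\int(1+|t|)\,g'(z+t)\,[C_1\epsilon\,\bar p(t)+|\bar p'(t)|]\,dt.$$

Since $g'(z+t)\le g'(z)e^{C_1\epsilon|t|}$, we obtain (2.4) on enlarging $C_1$.

LEMMA 3. *Let $\Delta_n$ be $\mathcal F_{n+1}$-measurable, and suppose*

$$E(e^{\Delta_n/T_n}\mid\mathcal F_n)\le1,\qquad \sum T_n^4\,E\big(\Delta_n^2e^{\Delta_n^+/T_n}\big)<\infty.$$

*Then $\sup_{m>n}(\Delta_n+\dots+\Delta_{m-1})^+\to0$ with probability one.*

PROOF. Fix $y>0$ and $N$. Put $R_N=0$ and $R_{n+1}=(R_n+\Delta_n)^+$. Then $R_m$ is the largest of the sums $\sum_{j=n}^{m-1}\Delta_j$ with $N\le n\le m$. Let

$$\psi(t)=e^t-1-t,\qquad \Psi_n(r)=\min\{1,\ \psi(r/T_n)/\psi(y/T_n)\}\quad(r\ge0).$$

The power series of $\psi$ has nonnegative coefficients, so $t\psi'(t)/\psi(t)$ increases for $t>0$. Since $T_n$ is nonincreasing, it follows that $\Psi_{n+1}\le\Psi_n$. Moreover $\psi\ge0$, and

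$$\psi(r+t)-\psi(r)=\psi(t)+(e^r-1)(e^t-1).$$

The first hypothesis therefore gives

$$E(\Psi_{n+1}(R_{n+1})\mid\mathcal F_n)\le\Psi_n(R_n)+\frac{E(\psi(\Delta_n/T_n)\mid\mathcal F_n)}{\psi(y/T_n)}.$$

Stopping when $R_n$ first reaches $y$, we find

$$P\{\sup_{m\ge N}R_m>y\}\le\sum_{n\ge N}\frac{E\psi(\Delta_n/T_n)}{\psi(y/T_n)}.$$

Now $\psi(t)\le t^2e^{t^+}$ for all $t$, and $\psi(t)\ge t^6/6!$ for $t>0$. By the second hypothesis the right side tends to zero as $N\to\infty$. As $y$ is arbitrary, the lemma follows.

LEMMA 4. *Assume* A, B *and* D, *and put $L=4C_0/s$. Let $u<v$ and $K>0$. Suppose that $|M(x)-M(x')|\le K|x-x'|^{1/3}$ for all sufficiently close $x,x'\in[u,v]$. If*

$$P\{\liminf x_n<u,\ \limsup x_n>v\}>0,\tag{2.6}$$

*then $|M(v)-M(u)|\le LK^3(v-u)$.*

PROOF. The sequence $-x_n$ is a process of the same kind for the function $M(-x)$. It is therefore enough to exclude the case

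$$M(u)-M(v)>LK^3(v-u).\tag{2.7}$$

Let $M^*$ be continuous, equal to $M$ on $[u,v]$, constant to the right of $v$, and linear with slope $-(LK^3+1)$ to the left of $u$. Let $c$ and $T\le1$ be small positive parameters, and put

$$h=cT,\qquad \epsilon=2Kc^{1/3},\qquad d_c(x)=M^*(x+c)-M^*(x-c).$$

Let $\bar M_c(x)$ be the average of $M^*$ over $[x-c,x+c]$. Constants $C$ in this proof do not depend on $x,c,T$.

For small $c$, the oscillation of $M^*$ on every interval of length $2c$ is at most $\epsilon$. Hence, for all $c'>0$,

$$|d_c|\le\epsilon,\qquad\Big|\int_x^{x+ht}(d_c-d_{c'})\Big|\le2\epsilon(1+|t|)\,|c-c'|.\tag{2.8}$$

The second inequality holds because the derivative of the integral in $c'$ is a sum of two increments of $M^*$ over intervals of length $h|t|$.

Apply Lemma 2 with $b(z)=d_c(hz)$ and $\beta(z)=2\bar M_c(hz)/T$. Define

$$U(x)=T\chi(x/h)=-2s[\bar M_c(x)+LK^3x]+s^2TJ(x/h),\qquad V(x)=T\log g'(x/h).$$

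The exponent $1/3$ enters here: the coefficient $C_0\epsilon^3T/h=2sLK^3$ does not depend on $c$ or $T$. By (2.3) and the bound $J=O(\epsilon^2)$,

$$V(x)=-2s[\bar M_c(x)+LK^3x]+O(T)\tag{2.9}$$

uniformly in $x$. In particular $V$ tends linearly to $-\infty$ on the left. We may thus take $g(-\infty)=0$ and put

$$F(x)=T\log\int_{-\infty}^xe^{V(y)/T}\,dy=T\log[hg(x/h)].$$

By (2.9) and the Hölder condition, $V\ge V(y)-CT$ on $[y-T^3,y]$. Also, integration of the last inequality in (2.3) gives $g'\le C_1\epsilon g$. These two facts imply

$$\sup_{y\le x}V(y)\le F(x)+T\log(C/T^3),\qquad 0<F'\le\min\{CT^{-2},\ C_1\epsilon T/h\}.\tag{2.10}$$

A subscript $n$ will indicate the parameters $(c_n,T_n)$, and we consider only large $n$. The rest of the proof has three steps.

(i) *Dependence on the parameters.* In this step a bound on a partial derivative means a bound on the local Lipschitz constant in that variable. First,

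$$|\partial_c\bar M_c(x)|=|M^*(x+c)+M^*(x-c)-2\bar M_c(x)|/(2c)\le\epsilon/c.$$

Next, $J(x/h)=h^{-2}\int_{t>0}I\,\Lambda(dt)$, where

$$I=\iint_{r,r'>0,\ r+r'<ht}d_c(x-r)\,d_c(x+r')\,dr\,dr'.$$

Regard $c$ and $h$ for the moment as independent. Then $|I|\le\epsilon^2h^2t^2$ and $|\partial_hI|\le\epsilon^2ht^2$. To vary $c$, change one factor at a time, integrate that factor first, and apply (2.8). This gives $|\partial_cI|\le4\epsilon^2ht(1+t)$. Both partial derivatives of $J(x/h)$ are therefore $O(\epsilon^2/h)$. Returning to $h=cT$, and using (2.3) for the derivative in $x$, we have

$$|\partial_cU|\le C\epsilon/c,\qquad|\partial_TU|\le C,\qquad|\partial_xU|\le C\epsilon/c.$$

Now $V=U+T\log\int e^\theta\Lambda(dt)$, where $\theta=[U(x+cTt)-U(x)]/T$. The integral lies in $[\frac12,\frac32]$, and

$$|\theta|\le C\epsilon|t|,\qquad T|\partial_c\theta|\le C(1+|t|)\epsilon/c,\qquad T|\partial_T\theta|\le C(1+|t|).$$

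Hence $|\partial_cV|\le C\epsilon/c$ and $|\partial_TV|\le C$. Since $\epsilon/c$ is integrable at $c=0$ and $c_n,T_n$ are monotone, $\sum\|V_{n+1}-V_n\|_\infty<\infty$.

For $T'\le T$, (2.10) yields

$$T'\log\int_{-\infty}^xe^{V/T'}\le\frac{T'}TF(x)+\Big(1-\frac{T'}T\Big)\sup_{y\le x}V(y)\le F(x)+(T-T')\log(C/T^3).$$

The function $\log(C/T^3)$ is decreasing and integrable at zero. So there are numbers $\delta_n\ge0$ such that

$$F_{n+1}\le F_n+\delta_n\ \text{ everywhere},\qquad\sum\delta_n<\infty.\tag{2.11}$$

(ii) *One step of the process.* Put $X^*_{n+1}=x_{n+1}+h_{n+1}d_{c_{n+1}}(x_{n+1})$. Use (2.4) at $z=X_n/h_n$, with $\tilde b(z)=(h_{n+1}/h_n)\,d_{c_{n+1}}(h_nz)$. By (2.8) we may take

$$\eta=\eta_n=2\epsilon_n(h_n-h_{n+1}+c_n-c_{n+1})/h_n.$$

Define

$$\delta_n'=C_1^2T_n\epsilon_n\eta_n,\qquad\Delta_n=F_n(X^*_{n+1})-F_n(X_n)-\delta_n'.$$

Since $g'\le C_1\epsilon g$, (2.4) gives $E(e^{\Delta_n/T_n}\mid\mathcal F_n)\le1$. Furthermore

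$$\delta'_n\le C[(\epsilon_n/c_n)(c_n-c_{n+1})+T_n-T_{n+1}],$$

so $\sum\delta'_n<\infty$. From $|X^*_{n+1}-X_n|\le h_n(1+|\xi_n|)$ and (2.10) we get

$$|\Delta_n|\le CT_n^{-2}h_n(1+|\xi_n|)+\delta_n',\qquad\Delta_n^+/T_n\le C_1\epsilon_n(1+|\xi_n|).$$

As $\sum h_n^2<\infty$ and $\epsilon_n\to0$, Lemma 3 applies.

(iii) *Crossings.* By (2.9), $V_n$ converges uniformly to $V_\infty(x)=-2s[M^*(x)+LK^3x]$. It follows that

$$F_n(x)\to F_\infty(x)=\sup_{y\le x}V_\infty(y).$$

Indeed, the lower bound comes from (2.10), and the upper bound from

$$F_n(x)\le\|V_n-V_\infty\|_\infty+(1-T_n)F_\infty(x)+T_n\log\int_{-\infty}^xe^{V_\infty}.$$

By (2.7), $F_\infty(u)=V_\infty(u)<V_\infty(v)\le F_\infty(v)$. Since $F_\infty$ is continuous, we can choose $u<u'<v'<v$ with $F_\infty(u')<F_\infty(v')$.

For almost every sequence in the event (2.6), there are arbitrarily large $n<m$ with $X_n\le u'$, $X_m\ge v'$, and $u'<X_j<v'$ for $n<j<m$. The steps tend to zero, so for large $n$ the points $x_j\pm c_j$ with $n<j\le m$ all lie in $[u,v]$. For these $j$ we have $X_j^*=X_j$. By (2.11),

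$$F_m(v')-F_n(u')\le F_m(X_m)-F_n(X_n)\le\sum_{j=n}^{m-1}(\Delta_j+\delta_j+\delta_j').$$

The left side has a positive limit. By Lemma 3, the upper limit of the right side is at most zero with probability one. This contradicts (2.6).

THEOREM 1. *Under conditions* A, B, C *and* D, *the sequence $x_n$ has a limit in $[-\infty,\infty]$ with probability one. The limit is finite with probability one if, in addition, $M$ is nondecreasing near $-\infty$ and nonincreasing near $+\infty$.*

PROOF. If the first assertion fails, then (2.6) holds for some interval $[u,v]$, and hence for all its subintervals. By condition C and Lemma 4, $M$ is Lipschitz on $[u,v]$. But a Lipschitz function satisfies the hypothesis of Lemma 4 for *every* $K>0$. A second application shows that $M$ is constant on $[u,v]$. Late crossings of the middle third of this interval are then made by the terms $h_n\xi_n$ alone. This contradicts the convergence of $\sum h_n\xi_n$.

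For the second assertion we argue as in [2]. If $x_n\to+\infty$, then eventually $x_{n+1}-x_n\le h_n\xi_n$, and the same series diverges. The case of $-\infty$ is symmetric.

The theorem covers nowhere differentiable functions such as $\sum_{j\ge0}2^{-j/3}\cos 2^jx$. It does not assert that the limit is a local maximum.

**3. Oscillation below the critical exponent.** By a modulus we mean a continuous, increasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. Given $\omega$ and sequences satisfying D, consider the following condition.

E. There is a sequence of triples $(n,m,\delta)$, with $n<m$, $\delta>0$ and $n\to\infty$, along which

$$\begin{cases}\text{(a)}& c_n-c_m=o(h_n),\quad h_n-h_m=o(h_n),\\ \text{(b)}&\delta=o(\omega(h_n)),\quad\delta^4\le h_n,\\ \text{(c)}&(m-n)h_n\delta^3\big/\sum_{i\le m}a_i\to\infty.\end{cases}\tag{3.1}$$

We call these triples windows. By (c), $m-n\to\infty$.

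LEMMA 5. *Assume* A, D *and* E. *There is a constant $C$ such that every sufficiently late window has a frequency $0<k\le C/h_n$, an index $t\in\{n,m\}$, and a number $S$ with $|S|\ge(m-n)h_n\delta^3/C$, for which the following holds. Let*

$$M(x)=M_1(x)+\delta(\sin kx\pm\sin2kx)+M_2(x),$$

*where $M_1$ has Lipschitz constant at most $R$, $R\ge1$, and $M_2$ is continuous with $|M_2|\le c_m$. Then, for every $x_1$,*

$$E|x_t-x_1\mp S|\le CR\sum_{i\le m}a_i.\tag{3.2}$$

PROOF. Fix $\ell>0$ with $\varphi(\ell)=1/3$. Choose $k$ within $2\pi/c_n$ of $\ell/h_n$ so that $kc_n\equiv\pi/4\pmod{2\pi}$, and put $\ell_i=kh_i$. Since $T_n\to0$, we have $\ell_n\to\ell$. By (3.1a), late windows satisfy $\ell_1\ge\dots\ge\ell_m\ge\ell/2$. Define

$$v_i(\theta)=2\ell_i(\sin kc_i\,\cos\theta\pm\sin2kc_i\,\cos2\theta).$$

For $i\le m$, (2.1) becomes

$$kX_i=kx_i+\delta v_i(kx_i)+O(kRa_i),\qquad kx_{i+1}=kX_i+\ell_i\xi_i.\tag{3.3}$$

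For a trigonometric polynomial $f$, let $\langle f\rangle$ be its mean and $\|f\|$ the sum of the absolute values of its Fourier coefficients. Put $Q_if(\theta)=Ef(\theta+\ell_i\xi)$. This operator multiplies $e^{\mathrm ij\theta}$ by $\varphi(j\ell_i)$. On polynomials of mean zero its norm is at most $\min(\rho,C\ell_i^{-2})$, where $\rho=\sup_{y\ge\ell/2}|\varphi(y)|<1$.

Starting from $f_m=g_m=w_m=0$, define backwards

$$\begin{aligned}f_i&=Q_i(f_{i+1}+v_{i+1}),\\ g_i&=Q_i(g_{i+1}+v_{i+1}f'_{i+1}),\\ w_i+\kappa_i&=Q_i(w_{i+1}+v_{i+1}g'_{i+1}+\tfrac12v_{i+1}^2f''_{i+1}),\end{aligned}\tag{3.4}$$

where the constant $\kappa_i$ makes $\langle w_i\rangle=0$. All these polynomials have degree at most six. The $f_i$ are even with mean zero, and the $g_i$ are odd.

The bound on $Q_i$ gives $\|f_i\|\le\rho\|f_{i+1}\|+C$, so the $f_i$ are bounded. Using it again gives $\|f_i\|\le C/\ell_i$. The other two recursions then give $\|g_i\|\le C$ and $\|w_i\|\le C$.

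Let $G_i(\theta)=\theta+\delta f_i+\delta^2g_i+\delta^3w_i$. Its derivative is bounded. Taylor's formula gives

$$G_i(\theta+\delta v_i)=\theta+\delta(f_i+v_i)+\delta^2(g_i+v_if_i')+\delta^3(w_i+v_ig_i'+\tfrac12v_i^2f_i'')+O(\delta^4\ell_i^2).$$

By (3.3) and (3.4), the variables $Z_i=G_i(kX_i)/k$ therefore satisfy

$$E(Z_{i+1}\mid\mathcal F_i)=Z_i+\delta^3\kappa_i/k+O(\delta^4kh_i^2+Ra_{i+1})\qquad(i<m).$$

Also $Z_i=x_i+O(Rh_i)$, so the conditional variance of $Z_{i+1}$ is $O(R^2h_i^2)$. Since $\sum h_i^2<\infty$ and $\delta^4k\le C$, summation gives

$$E|x_t-x_1-S_t|\le CR\sum_{i\le m}a_i\quad(t\le m),\qquad S_t=\delta^3k^{-1}\sum_{i<t}\kappa_i.\tag{3.5}$$

Changing the sign in $M$ replaces $v_i(\theta)$ by $-v_i(\theta+\pi)$. The $\kappa_i$ are cubic in the $v$'s and unchanged by translation, so $S_t$ changes sign. It remains to show, for the upper sign, that $S_n$ or $S_m$ is large.

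By (3.1a), uniformly for $n\le i\le m$,

$$\ell_i\to\ell,\qquad v_i\to v=\ell(\sqrt2\cos\theta+2\cos2\theta).$$

Let $Q$ be the operator corresponding to $\ell$, and let $W=Q(1-Q)^{-1}$ on polynomials of mean zero. Put $f=Wv$ and $g=W(vf')$. For $n\le i<m$,

$$\|f_i-f\|\le\rho\|f_{i+1}-f\|+o(1),\qquad\|g_i-g\|\le\rho\|g_{i+1}-g\|+C\|f_{i+1}-f\|+o(1).$$

Thus the sum of $\|f_i-f\|+\|g_i-g\|$ over the window is $o(m-n)$, and

$$S_m-S_n=\delta^3k^{-1}(m-n)(\kappa+o(1)),\qquad\kappa=\langle vg'\rangle+\tfrac12\langle v^2f''\rangle.\tag{3.6}$$

The operator $W$ is symmetric and commutes with differentiation, so $\langle vg'\rangle=-\langle v'g\rangle=-\langle vf'^2\rangle$. With $\nu_j=\varphi(j\ell)/(1-\varphi(j\ell))$ we have $f=\ell(\sqrt2\,\nu_1\cos\theta+2\nu_2\cos2\theta)$. Direct calculation gives

$$\langle vf'^2\rangle=\ell^3(4\nu_1\nu_2-\nu_1^2),\qquad\tfrac12\langle v^2f''\rangle=-\ell^3(\nu_1+2\nu_2).$$

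Here $\nu_1=1/2$, and $\nu_2\ge0$ because $\varphi\ge0$. Hence $\kappa=-\ell^3(\frac14+4\nu_2)\ne0$. By (3.6), one of $S_n$, $S_m$ has the size required of $S$.

THEOREM 2. *Assume* A, *and let $\omega$ be a modulus with $\limsup_{t\downarrow0}\omega(t)/t^{1/3}=\infty$. There are sequences satisfying* D *with the following property. For every Lipschitz function $M_0$ and every $\eta>0$, there is a function $N$ with*

$$|N|\le\eta,\qquad|N(x)-N(x')|\le\eta\,\omega(|x-x'|),$$

*such that for $M=M_0+N$ and every $x_1$,*

$$P\{\liminf x_n=-\infty,\ \limsup x_n=+\infty\}=1.$$

*If $\omega(t)=t^\gamma$ with $1/4\le\gamma<1/3$, one may take $a_n=1/n$ and $c_n=n^{-q}$ for any $q$ with $(1+3\gamma)/(3+3\gamma)<q<1/2$.*

PROOF. We first arrange condition E. For the stated powers of $n$, take

$$m=n+\lfloor n^{2q}/\log n\rfloor,\qquad\delta=h_n^\gamma/\log n.$$

Since $h_n=n^{q-1}$, (3.1a) and (3.1b) hold. The ratio in (3.1c) is of order $n^{3q-1-3\gamma(1-q)}/\log^5n$, and this exponent is positive.

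For general $\omega$, choose $t_j>0$ with

$$t_j\le2^{-12j},\qquad t_{j+1}\le t_j^2,\qquad\omega(t_j)\ge4^jt_j^{1/3}.$$

Divide the positive integers into consecutive blocks, the $j$th of length $\lceil2^{-j}t_j^{-2}\rceil$. On this block put $c_i=2^jt_j$ and $a_i=2^jt_j^2$, so that $h_i=t_j$ and $T_i=2^{-j}$. The block contributes between $1$ and $2$ to $\sum a_i$, and at most $2^{1-j}$ to $\sum h_i^2$. Thus D holds. Let $n,m$ be the ends of the block and $\delta=2^jt_j^{1/3}$. Then (3.1a) and (3.1b) hold, and the ratio in (3.1c) is of order $4^j/j$.

We now select windows $(n_j,m_j,\delta_j)$ one after another, with $n_j>m_{j-1}$ and $m_0=1$. Let $k_j$, $\tau_j$, $S^{(j)}$ be the frequency, index and number given by Lemma 5. Put

$$N_j(x)=\delta_j(\sin k_jx\pm\sin2k_jx),$$

choosing the sign so that $\pm S^{(j)}$ has the sign of $(-1)^j$. By concavity and monotonicity of $\omega$,

$$|N_j(x)-N_j(x')|\le C\delta_j\min(1,|x-x'|/h_{n_j})\le\frac{C\delta_j}{\omega(h_{n_j})}\,\omega(|x-x'|).$$

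Let $R_j\ge1$ be a Lipschitz constant for $M_0+N_1+\dots+N_{j-1}$. By (3.1), the $j$th window can be taken so late that

$$\frac{C\delta_j}{\omega(h_{n_j})}\le2^{-j}\eta,\qquad2\delta_j\le2^{-j}\min(\eta,c_{m_{j-1}}),\qquad|S^{(j)}|\ge2^jCR_j\sum_{i\le m_j}a_i.$$

Then $N=\sum N_j$ has the required bounds, and $|\sum_{i>j}N_i|\le c_{m_j}$. So (3.2) applies to $M=M_0+N$ for every $j$. By Markov's inequality,

$$P\big\{(-1)^j(x_{\tau_j}-x_1)<\tfrac12|S^{(j)}|\big\}\le2^{1-j}.$$

Since $|S^{(j)}|\to\infty$, the Borel–Cantelli lemma completes the proof.

Under A, the two theorems give an exact criterion. A limit exists with probability one for every $M$ with modulus $\omega$ and all sequences satisfying D if and only if $\omega(t)=O(t^{1/3})$ as $t\downarrow0$. We have not determined the critical modulus for each fixed pair of sequences.

One may take $M_0(x)=-|x|$, which satisfies all of Blum's hypotheses. Thus, for suitable sequences, his conclusion is destroyed by a perturbation of arbitrarily small Hölder norm of any given order below $1/3$.

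**4. The case of two error distributions.** The exponent $1/3$ depends on the two observations having errors whose difference is symmetric. Consider instead of A the following condition.

F. Condition A holds, except that the $e_{2n}$ have one density of the stated type and the $e_{2n-1}$ may have another.

THEOREM 3. *Assume* F.

(a) *If* B *and* D *hold and $M$ is Hölder of order $1/2$ on bounded intervals, then both assertions of Theorem 1 hold.*

(b) *If $E\sin\ell\xi$ takes both signs for $\ell>0$, then the first assertion of Theorem 2 holds for every modulus with $\limsup_{t\downarrow0}\omega(t)/t^{1/2}=\infty$.*

PROOF. (a) The regularity of $\bar p$ is as before, and Lemma 1 holds with a real measure $\Lambda$ which need not be symmetric. In Lemma 2 put $J=0$ and $\chi=-s\beta-C_0\epsilon^2z$. Then $g'=e^\chi(1+O(\epsilon))$, and the last bracket of (2.5) becomes $O(\epsilon^2)-C_0\epsilon^2/s$. So (2.3) and (2.4) hold. We take constants valid for both $\xi$ and $-\xi$, to allow reflection.

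In Lemma 4 use the Hölder exponent $1/2$, with $\epsilon=2Kc^{1/2}$ and $L=2C_0/s$. The linear coefficient in $U$ is now $C_0\epsilon^2T/h=2sLK^2$. The remaining estimates used only the integrability of $\epsilon/c$ and a Hölder condition of order $1/3$ at small distances. Both persist, and we obtain $|M(v)-M(u)|\le LK^2(v-u)$. The proof of Theorem 1 then applies unchanged.

(b) Use the blocks in the proof of Theorem 2, now with $\omega(t_j)\ge4^jt_j^{1/2}$ and $\delta=2^jt_j^{1/2}$. These windows satisfy (3.1a), and

$$\delta=o(\omega(h_n)),\qquad\delta^3\le h_n,\qquad n=o(m),\qquad(m-n)h_n\delta^2\Big/\sum_{i\le m}a_i\to\infty.$$

In Lemma 5 take $\ell>0$ with $\operatorname{Im}\varphi(\ell)\ne0$, and use the perturbation $\delta\sin kx$, so that $v_i=2\ell_i\sin kc_i\cos\theta$. Keep the first line of (3.4), and replace the other two by

$$g_i+\kappa_i=Q_i(g_{i+1}+v_{i+1}f'_{i+1}),\qquad\langle g_i\rangle=0.$$

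As before $\|f_i\|\le C/\ell_i$, so the $g_i$ and $\kappa_i$ are bounded. For $G_i=\theta+\delta f_i+\delta^2g_i$ the Taylor remainder is $O(\delta^3\ell_i^2)$. Since $\delta^3k\le C$, (3.5) holds with $S_t=\delta^2k^{-1}\sum_{i<t}\kappa_i$.

Because $n=o(m)$ and the $\kappa_i$ are bounded, the argument for (3.6) gives $S_m=\delta^2k^{-1}m(\kappa+o(1))$. Here $v=\sqrt2\,\ell\cos\theta$, and

$$\kappa=\langle v\,(Wv)'\rangle=-\ell^2\,\frac{\operatorname{Im}\varphi(\ell)}{|1-\varphi(\ell)|^2}.$$

By hypothesis two fixed values of $\ell$ give opposite signs of $\kappa$. We alternate between them in the construction of $N$, with $\tau_j=m_j$, and conclude as in Theorem 2.

For example, if $e_{2n}$ is a centered standard exponential variable and $e_{2n-1}$ is normal, the argument of $\varphi(\ell)$ is $\arctan\ell-\ell$. Part (b) applies, and the critical exponent is $1/2$. With either law used for both observations it is $1/3$.
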